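\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\td}{\overset{d}{\longrightarrow}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\noindent{\bf\Large Limiting Distributions of the Maximal Likelihood Ratio\\[3pt] Statistic for Independence over All Partitions\\[3pt] of a Normal Random Vector}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Consider the likelihood ratio statistic for the independence of $k$ sub-vectors of a $p$-variate normal vector, computed from $n>p$ observations. Its null limits are known when the partition into sub-vectors is specified in advance. If the partition may be chosen from the data, the relevant statistic is the maximum over all partitions. We find the limiting distributions of this maximum under complete independence. After centering at its mean and scaling by an explicit factor, it is asymptotically normal whenever $p\to\infty$, for every sequence $2\le k\le p<n$. The condition $p\to\infty$ is also necessary for a normal limit. The main step is to show that, up to an error $o_P(p)$, the maximum differs from the average over balanced partitions by a constant. For fixed $k$ and convergent $p/n$, this constant is asymptotic to $p^{3/2}$ times the ground state energy of a Potts spin glass. The same normal limit holds for the minimum over balanced partitions. As an application we obtain a simultaneous test of all partitions whose worst-case familywise error rate converges to the nominal level.

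\section{Introduction}

The likelihood ratio test (LRT) for the mutual independence of $k$ sub-vectors of a normal vector goes back to Wilks~\cite{Wilks}. Its null limit is chi-square in fixed dimension. When the dimension $p$ grows with the sample size $n$, normal limits were obtained by Jiang and Yang~\cite{JY}, Jiang and Qi~\cite{JQ}, Qi et al.~\cite{QWZ}, and Dette and D\"ornemann~\cite{DD}. D\"ornemann~\cite{Dor} and Bao et al.~\cite{BHXZ} extended them to non-normal populations. Hu and Qi~\cite{HQ} completed the classification for normal populations. The limit is chi-square, normal, or a linear combination of logarithms of chi-square variables. It is normal exactly when $p$ and $n-q_{\max}$ both diverge, where $q_{\max}$ is the largest block size.

All these results take the partition as given. In applications the groups of variables are often formed by looking at the data. Saha et al.~\cite{SWB} developed conditional tests for groups found by thresholding correlations, and Marrelec and Giron~\cite{MG} studied the inference of an unknown pattern of independence. A common critical value that is valid for every selection rule has to come from the maximum of the statistic over all partitions, as in Gabriel~\cite{Gab} and Berk et al.~\cite{Berk}. For fixed $k$ this is a maximum of exponentially many strongly dependent sums of log-determinants, and the order of the matrices may be proportional to $n$. The work of Cai et al.~\cite{CJL} and Dong et al.~\cite{DJPY} on extremes over principal submatrices concerns eigenvalues of submatrices of much smaller order. We know of no earlier limiting distribution for the maximal LRT statistic with $k$ fixed and $p\to\infty$.

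In this paper we obtain its limiting distribution under complete independence, throughout the range $2\le k\le p<n$. When $p\to\infty$ the limit is normal, and no condition on $k$ or on $n-p$ is needed. For fixed $k$, searching over partitions raises the mean by an amount of order $p^{3/2}$, which is much larger than the standard deviation. The search adds no fluctuation of its own. Asymptotically, the maximum fluctuates exactly as the \emph{average} of the statistic over balanced partitions does.

We compare the log-determinants with a Gaussian field, a Potts spin glass. Like the comparison used for extremal cuts by Dembo et al.~\cite{DMS}, this gives the leading order of the maximum. It cannot give a limit law, because its error exceeds the scale of the fluctuations by a power of $p$. We therefore use it to locate the maximizer. We show that resampling the data with a small fixed correlation makes the new maximizing partition asymptotically unrelated to the old one, and we turn this into a variance bound for the original statistic. The link between such ``chaos'' and small variance is due to Chatterjee~\cite{Cha}. For Ising spin glasses, chaos of the ground state was proved by Chen et al.~\cite{CHL} and Eldan~\cite{Eldan}. We follow Eldan's use of Harg\'e's inequality, but we need the result for $k$ colors and for all near-maximizers at once. Our proof of the limit law does not use the Parisi formula.

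Section~\ref{main} states the main results, and Section~\ref{app} applies them to simultaneous testing. Section~\ref{lemmas} contains the lemmas needed for the proofs in Section~\ref{proofs}.

\section{Main results}\label{main}

Let $\mathbf x_1,\dots,\mathbf x_n$ be a random sample from $N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite and $2\le p<n$. Let $R$ be the sample correlation matrix. For $S\subset[p]=\{1,\dots,p\}$, let $R_S$ be the corresponding principal submatrix, and set
\[
L_S=\log\det R_S,\qquad L_\emptyset=0,\qquad L=L_{[p]}.
\]
For $2\le k\le p$, let $\cP$ be the set of partitions $\sigma=\{S_1,\dots,S_k\}$ of $[p]$ into $k$ nonempty blocks. Let $\cB\subset\cP$ be the set of \emph{balanced} partitions, whose block sizes differ by at most one. Denote by $H_0(\sigma)$ the hypothesis that the $k$ sub-vectors defined by $\sigma$ are independent. Its LRT statistic is
\[
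V(\sigma)=-2\log\Lambda_n(\sigma)=n(Q_\sigma-L),\qquad Q_\sigma=\sum_{a=1}^kL_{S_a}.
\]
We study
\[
V^{\max}=\max_{\sigma\in\cP}V(\sigma),\qquad V^{\min}=\min_{\sigma\in\cB}V(\sigma),\qquad \bar V=\frac1{|\cB|}\sum_{\sigma\in\cB}V(\sigma).
\]
The first is the union--intersection statistic for the hypotheses $H_0(\sigma)$. The second is the LRT statistic for the hypothesis that the vector splits, in some unknown way, into $k$ independent sub-vectors of balanced lengths. We work under the intersection of all the $H_0(\sigma)$, namely
\begin{equation}\label{null}
H_0:\ \Sigma\text{ is diagonal}.
\end{equation}
Under \eqref{null} the three statistics are distribution-free.

Put $N=n-1$ and let $\psi$ be the digamma function. For integers $0\le q\le N$, define
\[
m(q)=\sum_{j=0}^{q-1}\Big(\psi\big(\tfrac{N-j}2\big)-\psi\big(\tfrac N2\big)\Big),\qquad
v(q)=\sum_{j=0}^{q-1}\Big(\psi'\big(\tfrac{N-j}2\big)-\psi'\big(\tfrac N2\big)\Big).
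\]
If $q_1,\dots,q_k$ are the balanced block sizes, the null mean of $\bar V$ is $\mu_n=n(\sum_am(q_a)-m(p))$. Set
\begin{equation}\label{sn}
\begin{split}
s_n^2&=2n^2\Big(-\log\big(1-\frac pn\big)+2k\log\big(1-\frac p{kn}\big)-k^2\log\big(1-\frac p{k^2n}\big)\Big)\\
&=2n^2\sum_{\ell\ge2}\frac{(1-k^{1-\ell})^2}{\ell}\Big(\frac pn\Big)^{\ell}.
\end{split}
\end{equation}
Note that $s_n\ge p/2$ and $s_n=O(p\sqrt{\log p})$.

\begin{theorem}\label{thm1}
Let $p=p_n$ and $k=k_n$ satisfy $2\le k\le p<n$ and $p\to\infty$. Let $V^*$ be either $V^{\max}$ or $V^{\min}$. Then, under \eqref{null},
\begin{equation}\label{super}
\E\big|(V^*-\E V^*)-(\bar V-\mu_n)\big|=o(p),
\end{equation}
and
\begin{equation}\label{clt}
\frac{V^*-\E V^*}{s_n}\td N(0,1).
\end{equation}
\end{theorem}

The next two theorems complete the classification.

\begin{theorem}\label{thm2}
Let $p$ and $k$ be fixed. Let $Y_{ij}$, $1\le i<j\le p$, be independent $\chi_1^2$ variables, and let $Y(\sigma)$ be the sum of the $Y_{ij}$ over the pairs separated by $\sigma$. Then, under \eqref{null},
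\[
V^{\max}\td\max_{\sigma\in\cP}Y(\sigma),\qquad V^{\min}\td\min_{\sigma\in\cB}Y(\sigma).
\]
\end{theorem}

\begin{theorem}\label{thm3}
Let $2\le k_n\le p_n<n$, and let $V^*$ be either $V^{\max}$ or $V^{\min}$. Under \eqref{null}, there exist constants $a_n$ and $b_n>0$ with $(V^*-a_n)/b_n\td N(0,1)$ if and only if $p_n\to\infty$.
\end{theorem}

\noindent\textbf{Remark 1.} Theorem~\ref{thm1} includes $p=n-1$. In that case $\cP$ may contain partitions for which $V(\sigma)$ has one of the logarithmic chi-square limits of Hu and Qi~\cite{HQ}. These limits do not appear for the maximum.

\medskip

We now describe the centering. For $0\le y\le1$ and $0\le x<1$, put
\[
\zeta_y(x)=\sum_{\ell\ge2}\frac2\ell\,y^{\ell-2}x^\ell .
\]
Let $G^y$ be the centered Gaussian field on $\cB$ with
\begin{equation}\label{potts}
\Cov(G^y_\sigma,G^y_\tau)=\sum_{a,b=1}^k\zeta_y\Big(\frac{|S_a\cap T_b|}p\Big),\qquad\sigma=\{S_a\},\ \tau=\{T_b\}.
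\end{equation}
The field $\sqrt p\,G^y$ is the Hamiltonian of a balanced mixed Potts spin glass; see \cite{Pan,BS}.

\begin{theorem}\label{thm4}
Let $k$ be fixed, $p<n$, $p\to\infty$ and $p/n\to y\in[0,1]$. Then the limit $e_k(y)=\lim_{p\to\infty}p^{-1/2}\E\max_{\cB}G^y$ exists in $(0,\infty)$, and under \eqref{null}
\[
\E V^{\max}=\mu_n+(e_k(y)+o(1))p^{3/2},\qquad \E V^{\min}=\mu_n-(e_k(y)+o(1))p^{3/2}.
\]
For $k=2$, let $\xi_y(x)=-4y^{-2}\log(1-y^2x^2/(4-y)^2)$ and $\xi_0(x)=x^2/4$. Then
\begin{equation}\label{parisi}
e_2(y)=\inf_\gamma\Big(\Psi_\gamma(0,0)-\frac12\int_0^1s\,\xi_y''(s)\gamma(s)\,ds\Big).
\end{equation}
Here $\gamma$ ranges over the nonnegative, nondecreasing, right-continuous integrable functions on $[0,1)$, and $\Psi_\gamma$ is the solution, in the sense of \cite{AC}, of
\[
\partial_s\Psi=-\tfrac12\xi_y''(s)\big(\partial_x^2\Psi+\gamma(s)(\partial_x\Psi)^2\big),\qquad\Psi(1,x)=|x|.
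\]
\end{theorem}

\noindent\textbf{Remark 2.} The number $\sqrt2\,e_2(0)$ is the ground state energy of the Sherrington--Kirkpatrick model, numerically about $0.7632$. Thus $e_2(0)\approx0.540$.

\medskip

\noindent\textbf{Remark 3.} The error in Theorem~\ref{thm4} is not shown to be $o(s_n)$, so that expansion cannot replace $\E V^*$ in \eqref{clt}. By \eqref{super}, however, a single simulated null sample determines $\E V^*$ to the required accuracy.

\section{Simultaneous testing}\label{app}

Although \eqref{null} is a special hypothesis, it is the least favorable one for the whole family $H_0(\sigma)$, $\sigma\in\cP$. Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. Let $\Delta'$ be the value of $V^{\max}-\bar V$ for one sample of size $n$ simulated from $N_p(0,I)$, independently of the data.

\begin{theorem}\label{thm5}
Let $2\le k\le p<n$, $p\to\infty$ and $0<\alpha<1$. For each $\sigma\in\cP$, reject $H_0(\sigma)$ if
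\[
V(\sigma)>\mu_n+\Delta'+z_\alpha s_n .
\]
Then the supremum over $(\mu,\Sigma)$ of the probability of rejecting at least one true hypothesis is attained under \eqref{null}, and it converges to $\alpha$.
\end{theorem}

In particular, the partition to be tested may depend on the data in any way. This is a distributional statement: the direct computation of $\Delta'$ still requires a search over $\cP$.

The following comparisons with the test for a prescribed partition are analytic. They hold under the assumptions of Theorem~\ref{thm4}.

\begin{enumerate}
\item Under \eqref{null}, every $V(\sigma)$ has mean at most $\mu_n$ and standard deviation $O(p\sqrt{\log p})$. Hence the exact level-$\alpha$ test for a prescribed partition, applied to the maximizing partition, rejects with probability tending to one.
\item For every $\varepsilon>0$, the critical value $\mu_n+(e_k(y)+\varepsilon)p^{3/2}$ has worst-case familywise error rate tending to zero. With $-\varepsilon$ in place of $\varepsilon$, the rate tends to one. For $k=2$ and $y=0$, a Bonferroni calculation with normal tails would give $\sqrt{\log2}\approx0.833$ in place of $0.540$.
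\item The asymptotic variance for a prescribed balanced partition is the series in \eqref{sn} with $(1-k^{1-\ell})^2$ replaced by $1-k^{1-\ell}$. So when $p/n\to0$, maximizing multiplies the asymptotic variance by $1-1/k$.
\end{enumerate}

\section{Some lemmas}\label{lemmas}

Under \eqref{null} we may take $R$ to be the correlation matrix of $A=X^\top X$, where $X$ is an $N\times p$ matrix of independent standard normal variables. We write $X_S$ for the columns in $S$ and $A_S=X_S^\top X_S$. The symbol $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ may change from line to line. They may depend on the number $\kappa\in(0,1)$ below and, when $k$ is fixed, on $k$. They never depend on $n$ or $p$.

\begin{lemma}\label{lem1}
We have $\E L_S=m(|S|)$ and $\Cov(L_S,L_T)=v(|S\cap T|)$. For $\lambda\ge0$,
\begin{equation}\label{mgf}
\E\exp\big(\lambda(L_S-\E L_S)\big)\le\exp\big(\lambda^2v(|S|)/2\big).
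\end{equation}
On $\{0,\dots,N\}$, the function $m(q)+q^2/(2N)$ is concave, and $v(q)-q(q-1)/N^2$ is convex and superadditive. Moreover $v(p)\le C(p/N)^2\log p$. For $q\le\min(p,(1-\kappa)N)$,
\begin{equation}\label{vasy}
0\le v(q+1)-v(q)\le\frac{Cq}{N^2},\qquad\frac{N^2}{p^2}v(q)=\zeta_{p/N}\Big(\frac qp\Big)+O\Big(\frac1p\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Gram--Schmidt, $\det R_S$ is the product of the squared sines of the angles between each column and the span of the preceding columns. Given those columns, the $(j+1)$st factor has the beta$(\frac{N-j}2,\frac j2)$ distribution; the first factor is one. This gives the mean and the variance. The cumulant generating function of the logarithm of a beta$(a,b)$ variable has second derivative $\psi'(a+\lambda)-\psi'(a+b+\lambda)$. This decreases in $\lambda$, which proves \eqref{mgf}.

List the columns in $S\cap T$ first. Given these columns, $L_S-L_{S\cap T}$ and $L_T-L_{S\cap T}$ are independent, with laws that do not depend on them. This proves the covariance formula.

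Since $\psi'(x)\ge1/x$ and $-\psi''(x)\ge1/x^2$, the second differences of $m$ are at most $-1/N$, and those of $v$ are at least $2/N^2$. A convex function vanishing at zero is superadditive. For $j\le(1-\kappa)N$ we have
\[
\psi'\big(\tfrac{N-j}2\big)-\psi'\big(\tfrac N2\big)=\frac2{N-j}-\frac2N+O\Big(\frac j{N^3}\Big).
\]
Summing, and comparing the sum with an integral, gives \eqref{vasy}. The bound on $v(p)$ follows from \eqref{vasy} if $p\le N/2$, and from $\sum_{j\le N}\psi'(j/2)\le C\log N$ otherwise.
\end{proof}

For $i\notin I\subset[p]$, let $\rho(i,I)$ be the squared cosine of the angle between column $i$ of $X$ and the span of $X_I$. Set
\[
w(i,I)=\frac{\rho(i,I)}{A_{ii}(1-\rho(i,I))}.
\]
Put $r=\lfloor\kappa p/8\rfloor$, and assume $p$ is so large that $r\ge2$. We call a centered function $F$ of a standard Gaussian vector \emph{regular} if
\[
\big\||\nabla F|\big\|_{2r}\le C,\qquad\big\|\|\nabla^2F\|_{\rm op}\big\|_{2r}\le C/p .
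\]
Regularity is preserved by linear combinations whose coefficients have bounded absolute sum. It is also preserved by composition with
\[
(Z,Z')\mapsto Z^t=tZ+\sqrt{1-t^2}\,Z',\qquad0\le t\le1,
\]
where $Z'$ is an independent copy of $Z$. The functions that we differentiate are smooth outside an algebraic set of codimension at least two, or are maxima of finitely many such functions. They are therefore absolutely continuous on almost every line, and the usual Gaussian calculus applies to them.

\begin{lemma}\label{lem2}
We have
\begin{equation}\label{grad}
|\nabla L_S|^2=4\sum_{i\in S}w(i,S\setminus\{i\}).
\end{equation}
If $|I|\le(1-\kappa)N$ and $1\le s\le\kappa N/4$ is an integer, then
\begin{equation}\label{wmom}
\|w(i,I)\|_s\le C(|I|+s)/N^2 .
\end{equation}
If $|S|\le(1-\kappa)N$, then $(N/p)(L_S-\E L_S)$ is regular.
\end{lemma}

\begin{proof}
Let $D_S$ be the diagonal part of $A_S$. Then $\nabla L_S=2X_S(A_S^{-1}-D_S^{-1})$, whose squared norm is $4\tr(A_S^{-1}-D_S^{-1})$. This is \eqref{grad}.

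If $|I|=j$, then $\rho/(1-\rho)$ is a ratio of independent $\chi^2_j$ and $\chi^2_{N-j}$ variables, and it is independent of $A_{ii}\sim\chi^2_N$. Since $\|\chi_j^2\|_s\le j+2s$ and $\|1/\chi_j^2\|_s\le1/(j-2s)$ for $j>2s$, we obtain \eqref{wmom}. The gradient bound in the definition of regularity follows.

The second derivative of $\log\det A_S$ in a direction $B$ is
\[
2\tr(A_S^{-1}B^\top B)-\tr\big((A_S^{-1}(X_S^\top B+B^\top X_S))^2\big).
\]
Both traces are nonnegative. The expression is therefore at most $4|B|^2/\lambda$ in absolute value, where $\lambda$ is the least eigenvalue of $A_S$ and $|B|$ is the Frobenius norm. The same bound holds for $\sum_{i\in S}\log A_{ii}$, so $\|\nabla^2L_S\|_{\rm op}\le8/\lambda$. For $|S|\ge2$ and $\nu=N-|S|+1$, Proposition A.3 of \cite{HMT} gives
\[
P(\lambda^{-1/2}\ge x)\le\big(e\sqrt N/(\nu x)\big)^{\nu},\qquad x>0.
\]
As $\nu\ge\kappa N\ge8r$, it follows that $\|1/\lambda\|_{2r}\le C/N$. For $|S|\le1$ we have $L_S=0$.
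\end{proof}

Write
\[
\Gamma_t(F,F')=\langle\nabla F(Z),\nabla F'(Z^t)\rangle,\qquad\bar\Gamma_t(F,F')=\E\Gamma_t(F,F').
\]
If $F_\ell$ is the component of degree $\ell$ in the Hermite expansion of $F$, then
\begin{equation}\label{hermite}
\Cov(F(Z),F'(Z^t))=\sum_{\ell\ge1}t^\ell\,\E F_\ell F'_\ell,\qquad\bar\Gamma_t(F,F')=\sum_{\ell\ge1}\ell t^{\ell-1}\E F_\ell F'_\ell .
\end{equation}
In particular $\Cov(F,F')=\int_0^1\bar\Gamma_t(F,F')\,dt$. For centered $F,F'$ and $t\le1/2$,
\begin{equation}\label{noise}
|\Cov(F(Z),F'(Z^t))|\le t\|F\|_2\|F'\|_2,\qquad|\bar\Gamma_t(F,F')|\le\|F\|_2\|F'\|_2 .
\end{equation}

The next lemma combines the comparison method of \cite{NPV,Koike} with the second order Poincar\'e argument of \cite{Cha09}.

\begin{lemma}\label{lem3}
Let $(F_i)$ be a family of at most $e^{Cp}$ regular functions.
\begin{enumerate}
\item[(a)] $\E\max_i|\nabla F_i|^2\le C$, and $\Var(\max_i(F_i+c_i))\le C$ for any constants $c_i$.
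\item[(b)] $\E\max_{i,j}|\Gamma_t(F_i,F_j)-\bar\Gamma_t(F_i,F_j)|\le Cp^{-1/2}$ for all $t\in[0,1]$.
\item[(c)] If $(G_i)$ is centered Gaussian and $|\Cov(G_i,G_j)-\Cov(F_i,F_j)|\le\eta$ for all $i,j$, then
\[
|\E\max_iF_i-\E\max_iG_i|\le Cp^{1/4}+C\sqrt{p\eta}.
\]
\item[(d)] If $F$ is regular and $\Var F\to\varsigma^2$ as $p\to\infty$, then $F\td N(0,\varsigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The expected maximum of $e^{Cp}$ nonnegative variables is at most $e^{Cp/r}\le C$ times their largest $L^r$ norm. Together with the Gaussian Poincar\'e inequality, this proves (a).

By the product rule and the Cauchy--Schwarz inequality, the gradient of $\Gamma_t(F_i,F_j)$ with respect to $(Z,Z')$ has $L^r$ norm at most $C/p$. The Maurey--Pisier inequality \cite{Pis} states that $\|f-\E f\|_r\le C\sqrt r\,\||\nabla f|\|_r$. This proves (b).

For (c), let $\Phi(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$. Then $0\le\Phi(x)-\max_ix_i\le Cp/\beta$ and $\sum_{i,j}|\partial_{ij}\Phi|\le2\beta$. Take $G$ independent of $Z$ and put $W_s=\sqrt s\,F+\sqrt{1-s}\,G$. The covariance identity following \eqref{hermite} and Gaussian integration by parts give
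\[
\frac d{ds}\E\Phi(W_s)=\frac12\sum_{i,j}\E\Big[\partial_{ij}\Phi(W_s)\Big(\int_0^1\Gamma_t(F_j,F_i)\,dt-\Cov(G_i,G_j)\Big)\Big].
\]
By (b), this is at most $\beta(Cp^{-1/2}+\eta)$ in absolute value. Optimizing over $\beta$ proves (c).

For (d), the same identity and (b) show that $\varphi(s)=\E e^{\mathrm isF}$ satisfies $\varphi'(s)=-s\Var(F)\varphi(s)+O(|s|p^{-1/2})$.
\end{proof}

In the rest of this section $k$ is fixed and $p$ is large. Let $\cA\supset\cB$ be the set of partitions in $\cP$ whose block sizes are all within $p^{4/5}$ of $p/k$. These sizes are at most $0.6p$, so we can take $\kappa=0.4$. Define
\[
K_\sigma=\frac Np(Q_\sigma-\E Q_\sigma),\qquad\bar K=\frac1{|\cB|}\sum_{\sigma\in\cB}K_\sigma,\qquad J_\sigma=K_\sigma-\bar K .
\]
For $\sigma\in\cA$, the functions $K_\sigma$ and $J_\sigma$ are regular. For $\sigma=\{S_a\}$ and $\tau=\{T_b\}$, let $d(\sigma,\tau)$ be the least number of elements that must be moved to turn $\sigma$ into $\tau$. Set
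\[
U_{ab}(\sigma,\tau)=\frac{|S_a\cap T_b|}p-\frac{|S_a||T_b|}{p^2},\qquad u(\sigma,\tau)=\Big(\sum_{a,b}U_{ab}^2\Big)^{1/2}.
\]
The matrix $U$ has zero row and column sums. The overlap $u$ lies in $[0,1]$ and does not depend on the labeling of the blocks.

The permutations of $[p]$ act transitively on $\cB$ and preserve the law of $(J_\sigma)$. For $\sigma\in\cB$, a \emph{$\sigma$-orbit} is an orbit $\Omega\subset\cB$ of the group of permutations that preserve every block of $\sigma$. There are at most $(p+1)^{k^2}$ of them. On $\Omega$, the overlap $u(\sigma,\cdot)$ has a constant value $u_\Omega$. We write $J_\Omega$ for the average of $J_\tau$ over $\tau\in\Omega$.

\begin{lemma}\label{lem4}
\begin{enumerate}
\item[(a)] $\|J_\sigma-J_\tau\|_2^2\le Cd(\sigma,\tau)/p$ on $\cA$, and $\|J_\sigma-J_\tau\|_2^2\ge cd(\sigma,\tau)/p$ on $\cB$.
\item[(b)] $\Var\bar K=k^2\zeta_{p/N}(k^{-2})+O(1/p)$.
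\item[(c)] $\|J_\Omega\|_2\le C(u_\Omega^2+p^{-1/2})$ for every $\sigma$-orbit $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem1}, for sets of size at most $0.6p$,
\[
\Var(L_S-L_T)=v(|S|)+v(|T|)-2v(|S\cap T|)\le Cp\,|S\triangle T|/N^2 .
\]
This gives the upper bound in (a). For the lower bound put $q_a=|S_a|$ and $n_{ab}=|S_a\cap T_b|$. The superadditivity in Lemma~\ref{lem1} yields
\[
\Var(Q_\sigma-Q_\tau)\ge\sum_a\Big(v(q_a)-\sum_bv(n_{ab})\Big)\ge\frac1{N^2}\sum_{a,b}n_{ab}(q_a-n_{ab})\ge\frac{cph}{N^2},
\]
where $h=\sum_a(q_a-\max_bn_{ab})$. If $h<p/(3k)$, different $a$ have different maximizing $b$, since otherwise some $T_b$ would have more than $p/k+1$ elements. In that case $d(\sigma,\tau)\le h$. In the other case $d(\sigma,\tau)\le p\le3kh$. This proves (a).

For $\sigma,\tau\in\cB$, Lemma~\ref{lem1} gives
\begin{equation}\label{covK}
\Cov(K_\sigma,K_\tau)=\sum_{a,b}\zeta_{p/N}\Big(\frac{n_{ab}}p\Big)+O\Big(\frac1p\Big)=k^2\zeta_{p/N}(k^{-2})+O\Big(u(\sigma,\tau)^2+\frac1p\Big).
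\end{equation}
The second equality is a Taylor expansion at $k^{-2}$, whose linear terms sum to zero. If $\tau$ is uniform on $\cB$, the hypergeometric variance formula gives $\E u(\sigma,\tau)^2=O(1/p)$. This proves (b). By symmetry $\Cov(K_\sigma,\bar K)=\Var\bar K$, and so
\begin{equation}\label{covJ}
|\Cov(J_\sigma,J_\tau)|\le C(u(\sigma,\tau)^2+1/p).
\end{equation}

For (c), fix $\tau\in\Omega$ and let $\pi$ be uniform among the permutations that preserve every block of $\sigma$. Then $|T_b\cap\pi T_{b'}|$ is a sum of $k$ independent hypergeometric variables, with total mean $\sum_an_{ab}n_{ab'}/q_a$ and variance $O(p)$. Since $U$ has zero column sums,
\[
\E U_{bb'}(\tau,\pi\tau)=\sum_a\frac p{q_a}U_{ab}(\sigma,\tau)U_{ab'}(\sigma,\tau).
\]
Thus $\E u(\tau,\pi\tau)^2\le C(u_\Omega^4+1/p)$. Now $\|J_\Omega\|_2^2$ is the average over $\pi$ of $\Cov(J_\tau,J_{\pi\tau})$, and \eqref{covJ} completes the proof.
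\end{proof}

For $0<t\le1/2$, let $(G_\sigma,G'_\sigma)_{\sigma\in\cB}$ be a centered Gaussian vector with the same covariance as $(J_\sigma(X),J_\sigma(X^t))_{\sigma\in\cB}$. Its law is invariant under permutations of $[p]$. The fields $G$ and $G'$ have the same law, which does not depend on $t$. Write
\[
G_\sigma=\langle Z,\phi_\sigma\rangle,\qquad G'_\sigma=\langle Z,\phi'_\sigma\rangle,
\]
with $Z$ a standard Gaussian vector. All the vectors $\phi_\sigma,\phi'_\sigma$ have the same bounded length. Hence the maximum of $G$ over any subset of $\cB$ has Gaussian concentration on a bounded scale. Also $M=\E\max_\cB G$ satisfies $0\le M\le C\sqrt p$.

The next lemma replaces the input from the Parisi formula in \cite{Eldan}. Adding a small independent copy of a field to study its near-maximizers is a device familiar from \cite{Cha,DEZ}.

\begin{lemma}\label{lem5}
There is $c_1>0$ such that, for every $\sigma$-orbit $\Omega$,
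\[
M_\Omega:=\E\max_{\tau\in\Omega}G_\tau\le M-c_1u_\Omega^2\sqrt p+C .
\]
\end{lemma}

\begin{proof}
Choose a constant $C_1$ with $P(\max_\Omega G\ge M_\Omega-C_1)\ge1/2$. Set
\[
\theta=\min\big(M_\Omega-C_1,\max_\cB G\big),\qquad\cN=\{\tau\in\cB:G_\tau\ge\theta\}.
\]
The set $\cN$ is nonempty, and $\E\theta\ge M_\Omega-C_1-\E|\max_\cB G-M|\ge M_\Omega-C$.

Let $\pi$ be a uniform permutation of $[p]$, independent of $G$, and put $Y_\tau=\sqrt p\,u(\pi\sigma,\tau)$. By invariance, $\cN$ meets $\pi\Omega$ with probability at least $1/2$. Therefore
\begin{equation}\label{width}
\E\max_{\tau\in\cN}Y_\tau\ge u_\Omega\sqrt p/2 .
\end{equation}
For each fixed $\tau$ we have $\E Y_\tau\le C$. Given $\tau\ne\tau'$, label their blocks so as to attain $d=d(\tau,\tau')$. Each entry of $p(U(\pi\sigma,\tau)-U(\pi\sigma,\tau'))$ is then a difference of two centered hypergeometric variables with at most $d$ draws. Hoeffding's inequality and Lemma~\ref{lem4}(a) give
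\[
P(|Y_\tau-Y_{\tau'}|>x)\le2\exp(-cx^2p/d)\le2\exp\big(-cx^2/\|G_\tau-G_{\tau'}\|_2^2\big).
\]
Talagrand's comparison theorem \cite[Section 2.4]{Tal} states that this increment condition implies
\[
\E\max_{\tau,\tau'\in\mathcal T}|Y_\tau-Y_{\tau'}|\le C\,\E\max_{\mathcal T}G
\]
for every deterministic nonempty set $\mathcal T$. Let $G''$ be an independent copy of $G$. Applying the theorem conditionally on $G$, with $\mathcal T=\cN$, and using \eqref{width}, we get
\[
\E\max_\cN G''\ge cu_\Omega\sqrt p-C .
\]
For $0\le s\le1$, the field $\sqrt{1-s^2}\,G+sG''$ has the law of $G$. Restricting its maximum to $\cN$ and using $0\le M_\Omega\le C\sqrt p$, we obtain
\[
M\ge\sqrt{1-s^2}\,\E\theta+s\,\E\max_\cN G''\ge M_\Omega-Cs^2\sqrt p+csu_\Omega\sqrt p-C .
\]
Take $s$ to be a sufficiently small multiple of $u_\Omega$.
\end{proof}

Fix $C_0$ such that $M\le(C_0-1)\sqrt p$. For $\delta>0$ and $\sigma\in\cB$, define
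\[
\cC_\sigma(\delta)=\Big\{G_\sigma\ge\max_\cB G-\delta\sqrt p,\quad\max_\cB G\le C_0\sqrt p\Big\}.
\]
This event corresponds to a convex set of values of $Z$.

\begin{lemma}\label{lem6}
For every $\eta>0$ there is $\delta>0$ such that $\sum_{\sigma\in\cB}P(\cC_\sigma(\delta))\le e^{\eta p}$ for all large $p$.
\end{lemma}

\begin{proof}
Let $\delta=s^2$ with $s$ small, and let $\cC^*_\sigma=\cC_\sigma(\delta)+s\sqrt p\,\phi_\sigma$. On $\cC_\sigma^*$ we have $\langle z,\phi_\sigma\rangle\le C\sqrt p$. A change of variables therefore gives
\[
P(\cC_\sigma(\delta))=\E\Big[\mathbf 1_{\cC^*_\sigma}(Z)\exp\big(s\sqrt p\,\langle Z,\phi_\sigma\rangle-\tfrac12s^2p|\phi_\sigma|^2\big)\Big]\le e^{Csp}P(\cC^*_\sigma).
\]
Suppose that $z\in\cC^*_\sigma$, and let $\tau$ maximize $\langle z,\phi_\tau\rangle$. Since $|\phi_\sigma|=|\phi_\tau|$,
\[
0\le\langle z,\phi_\tau-\phi_\sigma\rangle\le s^2\sqrt p-\tfrac12s\sqrt p\,|\phi_\tau-\phi_\sigma|^2 .
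\]
By Lemma~\ref{lem4}(a), $d(\sigma,\tau)\le Csp$. So each $z$ lies in at most
\[
\sum_{j\le Csp}\binom pjk^j\le\exp\big(Cps\log(1/s)\big)
\]
of the sets $\cC^*_\sigma$. Sum over $\sigma$ and take $s$ small.
\end{proof}

\begin{lemma}\label{lem7}
There is $t\in(0,1/2]$, depending only on $k$, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for all large $p$,
\[
\E\max\big\{G_\sigma+G'_\tau:\ \sigma,\tau\in\cB,\ u(\sigma,\tau)\ge\varepsilon\big\}\le2M-\delta\sqrt p .
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and a $\sigma$-orbit $\Omega$ with $u_\Omega\ge\varepsilon$. Write $\cC_\sigma=\cC_\sigma(\delta)$, with $\delta$ to be chosen. These events have equal probabilities and cover $\{\max_\cB G\le C_0\sqrt p\}$. Hence $P(\cC_\sigma)\ge k^{-p}/2$.

By symmetry, $\E[G'_\tau\mid\cC_\sigma]$ has the same value $b_\Omega$ for all $\tau\in\Omega$. Let $G'_\Omega$ be the average of $G'$ over $\Omega$, and let $W=\E[G'_\Omega\mid G]$. The variable $W$ is a linear function of $G$, so \eqref{noise} gives
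\[
\|W\|_2^2=\Cov(W,G'_\Omega)\le t\|W\|_2\|J_\Omega\|_2 .
\]
Jensen's inequality, applied to $e^{\lambda W}$, and Lemma~\ref{lem4}(c) now yield
\[
b_\Omega=\E[W\mid\cC_\sigma]\le\|W\|_2\sqrt{2\log(1/P(\cC_\sigma))}\le C_2t(u_\Omega^2\sqrt p+1).
\]
Here $C_2$ does not depend on $t$ or $\delta$. Take $t=\min(1/2,c_1/(2C_2))$. By Lemma~\ref{lem5},
\begin{equation}\label{gap}
M_\Omega+b_\Omega\le M-\tfrac12c_1\varepsilon^2\sqrt p+C .
\end{equation}

Harg\'e's inequality \cite[Theorem 1.1]{Harge} states that, for a convex set $\cC$ of positive Gaussian measure and a convex function $f$,
\[
\E\big[f(Z-\E[Z\mid\cC])\,\big|\,\cC\big]\le\E f(Z).
\]
Apply it with $f(z)=\exp(\lambda\max_{\tau\in\Omega}\langle z,\phi'_\tau\rangle)$ and $\lambda>0$. Gaussian concentration gives
\[
\E\Big[\exp\big(\lambda(\max_\Omega G'-b_\Omega)\big)\,\Big|\,\cC_\sigma\Big]\le\exp(\lambda M_\Omega+C\lambda^2).
\]
For $\delta\le c_1\varepsilon^2/8$ and large $p$, Markov's inequality and \eqref{gap} imply
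\[
P\Big(\max_\Omega G'\ge M-\delta\sqrt p\ \Big|\ \cC_\sigma\Big)\le\exp(-c_3\varepsilon^4p),
\]
where $c_3>0$ does not depend on $\delta$. Decrease $\delta$ so that Lemma~\ref{lem6} holds with $\eta=c_3\varepsilon^4/2$. Now sum over $\sigma$ and $\Omega$. The probability that some pair with $u(\sigma,\tau)\ge\varepsilon$ satisfies both
\[
G_\sigma\ge\max_\cB G-\delta\sqrt p\qquad\text{and}\qquad G'_\tau\ge M-\delta\sqrt p
\]
is at most
\[
(p+1)^{k^2}e^{-c_3\varepsilon^4p/2}+P\big(\max_\cB G>C_0\sqrt p\big)\to0 .
\]
Since $\max_\cB G$ and $\max_\cB G'$ are $M+O_P(1)$, the maximum in the lemma is at most $2M-\delta\sqrt p+O_P(1)$. Its variance is bounded, so its mean is at most $2M-\delta\sqrt p/2$ for large $p$.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\noindent\textit{Proof of Theorem~\ref{thm1}.} By passing to subsequences, we may assume that $p/N\to y\in[0,1]$ and that either $k$ is fixed or $k\to\infty$. Steps 1--3 prove \eqref{super} for fixed $k$, and Step 4 proves it for $k\to\infty$. Step 5 gives the normal limit.

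\medskip

\noindent\textbf{Step 1. Reduction to nearly balanced partitions.} Fix $\sigma_0\in\cB$ and put $D_\sigma=(N/p)(\E Q_{\sigma_0}-\E Q_\sigma)$. Then
\begin{equation}\label{rep}
V^{\max}-\bar V=\frac{np}N\,g_0,\qquad g_0=\max_{\sigma\in\cP}(J_\sigma-D_\sigma).
\end{equation}
The concavity of $m(q)+q^2/(2N)$ shows that $D_\sigma\ge0$, with equality on $\cB$. It also gives
\[
D_\sigma\ge\frac1{2p}\Big(\sum_a\big(|S_a|-\frac pk\big)^2-k\Big).
\]
Hence $D_\sigma\ge2x$ outside $\cA$, where $x=p^{3/5}/8$. Let $g=\max_{\sigma\in\cA}(J_\sigma-D_\sigma)$. Since $g\ge J_{\sigma_0}$,
\[
0\le g_0-g\le\sum_{\sigma\notin\cA}(K_\sigma-x)_++(-K_{\sigma_0}-x)_+ .
\]
The $L_{S_a}$ are independent, and $\sum_av(|S_a|)\le v(p)\le C(p/N)^2\log p$. So \eqref{mgf} gives $P(K_\sigma>s)\le\exp(-cs^2/\log p)$ for every $\sigma\in\cP$ and $s>0$. It follows that
\begin{equation}\label{g0}
\E|g_0-g|\le Ck^p\exp(-cp^{6/5}/\log p)+C/x\to0 .
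\end{equation}

For each $\sigma\in\cA$, choose $\sigma^\circ\in\cB$ with $d(\sigma,\sigma^\circ)\le Cp^{4/5}$. Set $\omega=\max_\cA|J_\sigma-J_{\sigma^\circ}|$. Lemma~\ref{lem4}(a) gives $\|J_\sigma-J_{\sigma^\circ}\|_2\le Cp^{-1/10}$. Apply Lemma~\ref{lem3}(c) to the family $\pm(J_\sigma-J_{\sigma^\circ})$, and use the usual bound on Gaussian maxima. This gives
\begin{equation}\label{omega}
\E\omega\le Cp^{2/5},\qquad\max_\cB J\le g\le\max_\cB J+\omega .
\end{equation}

\medskip

\noindent\textbf{Step 2. The maximizer is chaotic.} Take $t$ from Lemma~\ref{lem7}. Let $\hat\sigma$ and $\hat\tau$ attain the maximum defining $g$ for the matrices $X$ and $X^t$, respectively, with ties broken by a fixed rule. Since $D_\sigma\ge0$,
\[
J_{\hat\sigma^\circ}(X)\ge g(X)-\omega(X)\ge\max_\cB J(X)-\omega(X),
\]
and likewise for $\hat\tau$ and $X^t$. Parts (a) and (c) of Lemma~\ref{lem3} show that $\max_\cB J=M+O_P(p^{1/4})$. Therefore
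\begin{equation}\label{lower}
J_{\hat\sigma^\circ}(X)+J_{\hat\tau^\circ}(X^t)\ge2M-O_P(p^{2/5}).
\end{equation}
The functions $J_\sigma(X)+J_\tau(X^t)$ are regular functions of $(X,X')$, and there are at most $k^{2p}$ of them. For any $\varepsilon>0$, Lemmas~\ref{lem3} and \ref{lem7} give $\delta>0$ with
\[
\max\big\{J_\sigma(X)+J_\tau(X^t):\ \sigma,\tau\in\cB,\ u(\sigma,\tau)\ge\varepsilon\big\}\le2M-\delta\sqrt p+O_P(p^{1/4}).
\]
Comparing this with \eqref{lower}, we conclude that
\begin{equation}\label{chaos}
u(\hat\sigma^\circ,\hat\tau^\circ)\to0\quad\text{in probability}.
\end{equation}

\medskip

\noindent\textbf{Step 3. The variance of $g$ vanishes.} For deterministic $\sigma,\tau\in\cA$, put $\chi(\sigma,\tau)=\bar\Gamma_t(J_\sigma,J_\tau)$. If $\sigma,\tau\in\cB$, then $\chi(\sigma,\cdot)$ is constant on the $\sigma$-orbit $\Omega$ of $\tau$. Hence $\chi(\sigma,\tau)=\bar\Gamma_t(J_\sigma,J_\Omega)$. By \eqref{noise} and Lemma~\ref{lem4}(c), its absolute value is at most $C(u(\sigma,\tau)^2+p^{-1/2})$. Using \eqref{noise} again to replace $\sigma,\tau$ by $\sigma^\circ,\tau^\circ$, we get
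\[
|\chi(\sigma,\tau)|\le C\big(u(\sigma^\circ,\tau^\circ)^2+p^{-1/10}\big),\qquad\sigma,\tau\in\cA .
\]
Almost surely, $\nabla g(X)=\nabla J_\sigma(X)$ on $\{\hat\sigma=\sigma\}$, and similarly for $X^t$. Lemma~\ref{lem3}(b), \eqref{chaos} and $u\le1$ therefore give
\[
\bar\Gamma_t(g,g)=\E\chi(\hat\sigma,\hat\tau)+O(p^{-1/2})\to0 .
\]
Let $w_\ell$ be the squared $L^2$ norm of the Hermite component of $g$ of degree $\ell$. By \eqref{hermite} and Lemma~\ref{lem3}(a),
\[
\sum_{\ell\ge1}\ell t^{\ell-1}w_\ell\to0,\qquad\sum_{\ell\ge1}\ell w_\ell=\E|\nabla g|^2\le C .
\]
For every fixed integer $\ell_0$ it follows that
\[
\Var g=\sum_{\ell\ge1}w_\ell\le t^{1-\ell_0}\,\bar\Gamma_t(g,g)+\frac C{\ell_0}.
\]
So $\Var g\to0$. Together with \eqref{rep} and \eqref{g0}, this proves \eqref{super} for $V^{\max}$.

For the minimum, we have $\bar V-V^{\min}=(np/N)\max_\cB(-J)$. The field $-J$ is regular and has the same covariances as $J$. Steps 2 and 3 therefore apply to it, with $\cB$ in place of $\cA$ and $\sigma^\circ=\sigma$.

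\medskip

\noindent\textbf{Step 4. The case $k\to\infty$.} Let $j=\lceil p/k\rceil\le2p/k$, and set
\[
w_i^*=\max\{w(i,I):\ i\notin I,\ |I|=j\}.
\]
Let $f$ be either $\max_\cP Q_\sigma$ or $\min_\cB Q_\sigma$, and let $\{S_a\}$ attain it. We claim that
\begin{equation}\label{local}
w(i,S_a\setminus\{i\})\le w_i^*\qquad\text{for all }a\text{ and all }i\in S_a .
\end{equation}
If $|S_a|\le j$, this holds because $w(i,I)$ increases with $I$. That covers every block in the case of the minimum. For the maximum, suppose that $|S_a|>j$. Move $i$ to a smallest block $S_b$, which has at most $j$ elements. The new partition lies in $\cP$, and $Q$ changes by
\[
\log(1-\rho(i,S_b))-\log(1-\rho(i,S_a\setminus\{i\})).
\]
By maximality this is not positive. So $w(i,S_a\setminus\{i\})\le w(i,S_b)\le w_i^*$, which proves \eqref{local}.

Take $s=\lceil j\log(ek)\rceil$. Then $s\le N/8$ for large $k$, and $\binom pj^{1/s}\le e$. By \eqref{wmom} with $\kappa=1/2$, we have $\E w_i^*\le C(j+s)/N^2$. The Poincar\'e inequality, \eqref{grad} and \eqref{local} yield
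\[
\Var f\le4\sum_{i=1}^p\E w_i^*\le C\,\frac{p^2}{N^2}\,\frac{\log(ek)}k .
\]
Let $\bar Q$ be the average of $Q_\sigma$ over $\cB$. By \eqref{vasy},
\begin{equation}\label{Qbar}
\Var\bar Q\le\sum_av(q_a)\le\frac{Cp^2}{kN^2}.
\end{equation}
The constants in this step are absolute. Since $V^*-\bar V=n(f-\bar Q)$, we obtain \eqref{super}.

\medskip

\noindent\textbf{Step 5. The normal limit.} Since $s_n\ge p/2$, it remains to show that $(\bar V-\mu_n)/s_n\td N(0,1)$. Write
\[
F=\frac N{np}(\bar V-\mu_n)=\bar K-\frac Np(L-\E L).
\]

Suppose first that $y<1$. Then $(N/p)(L-\E L)$ is regular for a suitable $\kappa$. If $k$ is fixed, $F$ is regular, and Lemmas~\ref{lem1} and \ref{lem4}(b) give
\[
\Var F\to\zeta_y(1)-2k\zeta_y(1/k)+k^2\zeta_y(1/k^2)=\lim s_n^2/p^2 .
\]
If $k\to\infty$, then $\bar K\to0$ in $L^2$ by \eqref{Qbar}, while $(N/p)^2v(p)\to\zeta_y(1)=\lim s_n^2/p^2$. In both cases Lemma~\ref{lem3}(d) gives the result.

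Suppose now that $y=1$. The bound \eqref{Qbar} holds for fixed $k$ as well, so $\Var\bar K=O(1)$. On the other hand,
\[
v(p)=-2\log(1-p/n)+O(1)\to\infty,\qquad s_n^2/n^2=v(p)+O(1).
\]
By the proof of Lemma~\ref{lem1}, $L$ is a sum of independent logarithms of beta variables. Their fourth central moments have sum at most
\[
\sum_{j\ge1}\big(\psi'''(j/2)+3\psi'(j/2)^2\big)<\infty .
\]
Lyapunov's theorem completes the proof. \hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem~\ref{thm2}.} For fixed $p$, the variables $\sqrt n\,R_{ij}$, $i<j$, converge jointly to independent standard normal variables. Taylor's formula gives $-nL_S=\sum_{i<j,\ i,j\in S}nR_{ij}^2+o_P(1)$. Thus $(V(\sigma))_{\sigma\in\cP}\td(Y(\sigma))_{\sigma\in\cP}$, and the continuous mapping theorem applies. \hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem~\ref{thm3}.} Sufficiency is Theorem~\ref{thm1}. If $p_n$ does not tend to infinity, then $p$ and $k$ are constant along a subsequence. Along it, Theorem~\ref{thm2} gives a limit that is nonnegative and unbounded, hence nondegenerate and not normal. By the convergence of types theorem, no affine normalization has a standard normal limit. \hfill$\Box$

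\medskip

\noindent\textit{Proof of Theorem~\ref{thm4}.} By \eqref{rep}, \eqref{g0} and \eqref{omega},
\[
\E V^{\max}-\mu_n=\frac{np}N\Big(\E\max_\cB K+O(p^{2/5})\Big).
\]
Also $\mu_n-\E V^{\min}=(np/N)\,\E\max_\cB(-K)$. By \eqref{covK}, the covariances of $\pm K$ differ from \eqref{potts} by $o(1)$, uniformly on $\cB$. Lemma~\ref{lem3}(c) shows that both expected maxima equal $\E\max_\cB G^y+o(\sqrt p)$.

For the existence of $e_k(y)$ we use Theorem 1.8 of Bates and Sohn~\cite{BS}. Consider a centered Gaussian Hamiltonian with covariance $p\sum_{a,b}\sum_\ell\alpha_\ell^2(|S_a\cap T_b|/p)^\ell$, where $\sum_\ell\alpha_\ell^2(1+\varepsilon)^\ell<\infty$ for some $\varepsilon>0$. That theorem states that its normalized expected log-partition function over the balanced partitions converges, and it gives a Parisi formula for the limit. For $y<1$ it applies to $\beta\sqrt p\,G^y$ for every $\beta>0$. Moreover,
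\[
0\le\frac1{\beta p}\E\log\sum_{\sigma\in\cB}e^{\beta\sqrt p\,G^y_\sigma}-\frac1{\sqrt p}\E\max_\cB G^y\le\frac{\log k}\beta .
\]
So $e_k(y)$ exists and is finite. Linear functions of bounded variance are regular. By Lemma~\ref{lem3}(c), the values of $p^{-1/2}\E\max_\cB G^y$ at $y$ and $y'$ therefore differ by at most $C|y-y'|^{1/2}+o(1)$. This extends the existence of the limit to $y=1$. Lemma~\ref{lem5} with $\Omega=\{\sigma\}$ gives $M\ge c\sqrt p-C$. Since $\E\max_\cB K=M+O(p^{1/4})$, we have $e_k(y)>0$.

Finally let $k=2$. We may take $p$ even. Encode partitions by vectors in $\{-1,1\}^p$. If two balanced vectors have inner product $px$, then \eqref{potts} equals
\[
2\zeta_y\Big(\frac{1+x}4\Big)+2\zeta_y\Big(\frac{1-x}4\Big)=4\zeta_y\Big(\frac14\Big)+\xi_y(x).
\]
The constant does not affect the expected maximum. Let $\tilde G$ be the centered Gaussian field on the whole cube with covariance $\xi_y(x)$. By Theorem 1 of Auffinger and Chen~\cite{AC}, $p^{-1/2}\E\max\tilde G$ converges to the right side of \eqref{parisi}. Their summability condition holds because $y/(4-y)\le1/3$.

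We remove the balance constraint as in \cite{DMS}. The law of $\tilde G$ is invariant under sign changes of the coordinates, so its maximizer is uniform up to sign. With probability tending to one, the maximizer is thus within $p^{3/4}$ coordinate changes of a balanced vector. Assign one such balanced vector to each vector that has one. The resulting increments of $\tilde G$ number at most $2^p$ and have variance $O(p^{-1/4})$, so their maximum is $O_P(p^{3/8})$. The constrained and unconstrained maxima both have bounded variance. Their means therefore differ by $o(\sqrt p)$, and \eqref{parisi} follows. \hfill$\Box$

\medskip

\noindent\textit{Proof of Theorem~\ref{thm5}.} Consider the graph on $[p]$ with an edge wherever $\Sigma_{ij}\ne0$. The hypothesis $H_0(\sigma)$ is true exactly when every block of $\sigma$ is a union of connected components of this graph. For such $\sigma$, the matrix $\Sigma^{-1/2}$ is block diagonal with respect to $\sigma$. Hence $V(\sigma)$ is unchanged when each $\mathbf x_i$ is replaced by $\Sigma^{-1/2}(\mathbf x_i-\mu)$. The transformed sample satisfies \eqref{null}. So the probability of a false rejection is at most the null probability of
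\[
V^{\max}>\mu_n+\Delta'+z_\alpha s_n,
\]
with equality when $\Sigma$ is diagonal. Under \eqref{null}, applying \eqref{super} to both samples gives $V^{\max}-\Delta'=\bar V+o_P(p)$. By Step 5 of the proof of Theorem~\ref{thm1}, this probability converges to $\alpha$. \hfill$\Box$

\end{document}
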